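\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}

\title{Strict Comparisons of Infinite Utility Streams under Maximal Equity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
There is a complete and transitive Paretian relation on infinite utility streams that ranks almost all pairs strictly and is indifferent to a group of permutations that contains the finite ones and is maximal among the groups compatible with the Pareto criterion. With two utility levels, indifference to this group even forces strict comparisons: all transitive Paretian relations indifferent to it rank almost all pairs strictly, and in the same way. With utilities in $[0,1]$, this is true of the translation invariant ones. The choice of the group matters. Under the continuum hypothesis, another maximal group forces the indifferent pairs of binary streams to have full outer measure. These results strengthen a theorem of Greinecker and Nielsen for finite permutations.
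\end{abstract}

\section*{Introduction}

Consider a planner who has to rank infinite streams of utilities, with one utility level for each generation. She respects the Pareto criterion, and she wants to be impartial, so that rearranging a stream should leave her indifferent. The more rearrangements she treats in this way, the more ties she has to accept. How impartial can she be and still have a strict preference in almost every comparison?

\citet{Svensson1980} showed that a complete and transitive Paretian relation can be indifferent to all permutations of finitely many generations. No such relation can be described explicitly, as \citet{Zame2007} and \citet{Lauwers2010} have shown.\footnote{For recent work on how much of the axiom of choice is needed, see \citet{FataliniSerafin2026}. We use the axiom of choice freely.} Zame also claimed that this form of equity forces the pairs that are not strictly comparable to have full outer measure. \citet{GreineckerNielsen2025} refuted the claim with a Paretian relation that ranks almost all pairs strictly. Their relation ties two streams only if one is a finite permutation of the other, and the ties have measure zero because there are only countably many finite permutations.

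Finite permutations express a rather weak form of impartiality. They do not even require indifference between $(1,0,1,0,\ldots)$ and $(0,1,0,1,\ldots)$. For this reason, \citet{Lauwers1997} and \citet{FleurbaeyMichel2003} consider the uncountable group of fixed-step permutations. \citet{MitraBasu2007} have shown that a group of permutations is compatible with the Pareto criterion exactly when its members have only finite cycles, and \citet{Lauwers2009,Lauwers2012} has studied the maximal such groups. They give the strongest equity axioms a Paretian planner can adopt.

We show that the theorem of Greinecker and Nielsen holds for a maximal group containing all fixed-step permutations. Moreover, for this group, strict comparisons are not just possible but unavoidable. On binary streams, transitivity, the Pareto criterion, and equity already determine a strict ranking of almost every pair, without any appeal to completeness. With utilities in $[0,1]$, they do so together with translation invariance (Theorem \ref{main}). So a sufficiently strong equity axiom yields the opposite of what Zame claimed.

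We then turn to other groups. Almost all pairs can be ranked strictly for every Pareto-compatible group if utilities lie in $[0,1]$, and for several large classes of such groups, including all Borel ones, if there are two utility levels (Theorem \ref{groups}). Some restriction is needed in the second case: under the continuum hypothesis, there is a maximal group for which Zame's conclusion is correct on binary streams (Theorem \ref{ties}).

\section*{Preliminaries and Main Results}

Let $\N=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. Throughout, $X$ is $[0,1]^\N$ or $\{0,1\}^\N$, with the product topology. Coordinates are drawn independently and uniformly, and $X\times X$ carries the product measure. A set is \emph{null} if it is contained in a Borel set of measure zero, and \emph{almost all} means all outside a null set. We write $x\geq y$ if the inequality holds in every coordinate, and $x>y$ if also $x\neq y$. For $x,y\in X$ and $n\geq 0$, let
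\[D_n(x,y)=\sum_{i=1}^n(x_i-y_i).\]

A relation $\succeq$ on $X$ has asymmetric part $\succ$ and symmetric part $\sim$. The pair $(x,y)$ is \emph{strictly comparable} if $x\succ y$ or $y\succ x$. The relation satisfies \emph{strict Pareto} if $x\succ y$ whenever $x>y$. It is \emph{translation invariant} if $x\succeq y$ implies $x'\succeq y'$ for all $x,y,x',y'\in X$ with $x-y=x'-y'$. Given a group $G$ of permutations of $\N$, it satisfies \emph{$G$-equity} if $x\sim x\circ\sigma$ for all $x\in X$ and $\sigma\in G$.\footnote{If $G$ contains the finite permutations, those that move only finitely many numbers, then a transitive relation satisfying $G$-equity satisfies intergenerational equity in the sense of \citet{Zame2007} and \citet{GreineckerNielsen2025}.}

We call a group $G$ \emph{admissible} if all cycles of all its members are finite,\footnote{The literature speaks of groups of cyclic permutations.} and \emph{maximal} if it is admissible and not contained in a larger admissible group. Write $x\equiv_G y$ if $x\circ\sigma=y$ for some $\sigma\in G$, and $x\succeq_G y$ if $x\circ\sigma\geq y$ for some $\sigma\in G$. The equivalence classes of $\equiv_G$ are the \emph{orbits} of $G$. The following lemma combines the result of \citet{MitraBasu2007} with the extension argument of \citet{GreineckerNielsen2025}.

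\begin{lemma}\label{basic}
If some relation on $X$ satisfies strict Pareto and $G$-equity, then $G$ is admissible. If $G$ is admissible, then $\succeq_G$ is a transitive relation with both properties and symmetric part $\equiv_G$, and there is also a complete and transitive relation with both properties and symmetric part $\equiv_G$.
\end{lemma}

\begin{proof}
If the cycle of $\sigma$ through $n$ is infinite and $x$ is the indicator of $\{\sigma^r(n)\mid r\geq0\}$, then $x\circ\sigma>x$. This proves the first claim.

Let $G$ be admissible. Summing over each cycle shows that $x\circ\sigma\geq x$ implies $x\circ\sigma=x$ for $\sigma\in G$. So if $x\circ\sigma\geq y$ and $y\circ\tau\geq x$ with $\sigma,\tau\in G$, then both inequalities in $x\circ\sigma\circ\tau\geq y\circ\tau\geq x$ are equalities, and $x\circ\sigma=y$. Hence, the transitive relation $\succeq_G$ has symmetric part $\equiv_G$ and satisfies strict Pareto. It induces a partial order on the orbits. Extend it to a linear order by the theorem of \citet{Szpilrajn1930}, and rank streams by their orbits.
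\end{proof}

For a reflexive and transitive relation, the permutations $\sigma$ with $x\sim x\circ\sigma$ for all $x$ form a group. So if $G$ is maximal, a transitive relation satisfying strict Pareto and $G$-equity cannot be indifferent to a single further permutation.

The \emph{blocks} of an infinite set $A=\{a_1<a_2<\cdots\}\subseteq\N$ are the intervals $\{a_{j-1}+1,\ldots,a_j\}$, where $a_0=0$. A permutation \emph{respects} $A$ if it maps each block of $A$ onto itself. A \emph{fixed-step permutation} is one that respects $q\N$ for some $q\in\N$. Every finite permutation is a fixed-step permutation.

Recall that a \emph{free ultrafilter} $\U$ on $\N$ is a family of infinite sets that is closed under supersets and finite intersections and contains every subset of $\N$ or its complement. Every infinite set belongs to one. The permutations that respect some member of $\U$ form an admissible group, namely
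\[G_\U=\big\{\sigma\mid \{n\mid \sigma([n])=[n]\}\in\U\big\}.\]
We also define a relation $\succeq_\U$ on $X$ by letting $x\succeq_\U y$ if $\{n\mid D_n(x,y)\geq0\}\in\U$.

Finally, let $n_1=1$, let $n_k=(k\,n_{k-1})^4$ for $k\geq2$, and let $L=\{n_1,n_2,\ldots\}$. Call a pair $(x,y)$ \emph{separated} if $|D_{n_k}(x,y)|>n_{k-1}$ for all but finitely many $k$. The separated pairs form a Borel set.

\begin{lemma}\label{sep}
For every $y\in X$, the pair $(x,y)$ is separated for almost all $x\in X$. Consequently, almost all pairs are separated.
\end{lemma}

\begin{proof}
If $\xi_1,\xi_2,\ldots$ are independent and identically distributed real random variables that are not almost surely constant, there is a constant $c$ such that
\begin{equation}\label{conc}
\Pr\big(|\xi_1+\cdots+\xi_n-t|\leq r\big)\leq c\,\frac{r+1}{\sqrt n}\quad\text{for all }n\in\N,\ t\in\mathbb{R},\ r\geq0;
\end{equation}
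see \citet[Chapter III]{Petrov1975}. In the bounded case, this is immediate from the Berry--Esseen theorem. So for fixed $y$, the probability that $|D_{n_k}(x,y)|\leq n_{k-1}$ is at most $2c\,n_{k-1}/\sqrt{n_k}\leq 2c/k^2$. The Borel--Cantelli lemma gives the first claim, and Fubini's theorem the second.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\U$ be a free ultrafilter containing $L$.
\begin{enumerate}
\item[(i)] The group $G_\U$ is maximal and contains all fixed-step permutations.
\item[(ii)] On both $X=[0,1]^\N$ and $X=\{0,1\}^\N$, the relation $\succeq_\U$ is complete, transitive, and translation invariant, and satisfies strict Pareto and $G_\U$-equity. All separated pairs, and so almost all pairs, are strictly comparable.
\item[(iii)] Let $\succeq$ be any transitive relation on $X$ that satisfies strict Pareto and $G_\U$-equity. If $X=[0,1]^\N$, assume also that $\succeq$ is translation invariant. Then $\succeq$ ranks all separated pairs, and so almost all pairs, strictly and in the same way as $\succeq_\U$.
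\end{enumerate}
\end{theorem}

\begin{proof}
(i) Each $q\in\N$ divides $n_k$ for all $k\geq q$. So $q\N\in\U$, and $G_\U$ contains the fixed-step permutations.

For maximality, take a permutation $\pi\notin G_\U$. We find $\tau\in G_\U$ such that $\tau\circ\pi$ has an infinite cycle. The set $A=\{n\mid\pi([n])\neq[n]\}$ belongs to $\U$, and for each $n\in A$ there is an $i$ with $i\leq n<\pi(i)$. So the intervals $J_i=\{i,\ldots,\pi(i)-1\}$ with $\pi(i)>i$ cover $A$. Go through these intervals one at a time, and discard an interval whenever the remaining ones still cover $A$. Since each number lies in only finitely many intervals, the intervals that are never discarded cover $A$. None of them is contained in the union of the others.

List them by increasing left endpoints. Their right endpoints increase too. Two intervals that are two places apart in the list are disjoint, for otherwise their union would contain the one between them. Now $\U$ contains the union of the intervals in odd places or the union of those in even places. Either way, we obtain numbers
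\[i_1<\pi(i_1)\leq i_2<\pi(i_2)\leq i_3<\cdots\]
such that $B=\bigcup_r J_{i_r}$ belongs to $\U$. Let $\tau$ exchange $\pi(i_r)$ and $i_{r+1}$ for every $r$ and fix all other numbers. If $n\in J_{i_s}$, then the exchanges with $r<s$ take place inside $[n]$, and those with $r\geq s$ outside $[n]$. So $\tau$ respects $B$ and belongs to $G_\U$. But $\tau(\pi(i_r))=i_{r+1}$ for all $r$.

(ii) Completeness and transitivity follow from the properties of an ultrafilter and the identities $D_n(x,y)=-D_n(y,x)$ and $D_n(x,z)=D_n(x,y)+D_n(y,z)$. Translation invariance is clear. If $x>y$, then $D_n(x,y)>0$ for all large $n$, which gives strict Pareto. If $\sigma([n])=[n]$, then $D_n(x,x\circ\sigma)=0$, which gives $G_\U$-equity. If $(x,y)$ is separated, then $D_n(x,y)\neq0$ for all large $n\in L$, so $x$ and $y$ are not indifferent.

(iii) Let $(x,y)$ be separated. By (ii) and symmetry, we may assume $x\succ_\U y$ and have to show $x\succ y$. The set
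\[A=\{n_k\mid k\geq2,\ D_{n_k}(x,y)>n_{k-1}\}\]
contains all large $n\in L$ with $D_n(x,y)>0$, and so belongs to $\U$. A block of $A$ has the form $\{a+1,\ldots,n_k\}$ with $a\leq n_{k-1}$, and the sum of $x-y$ over this block is
\[D_{n_k}(x,y)-D_a(x,y)>n_{k-1}-a\geq0.\]
Thus, $x$ has a larger sum than $y$ on \emph{every} block of $A$.

If $X=\{0,1\}^\N$, then $x$ has more ones than $y$ in every block. So there is a permutation $\sigma$ that respects $A$ and satisfies $x\circ\sigma>y$. Then $x\sim x\circ\sigma\succ y$, and $x\succ y$ by transitivity.

If $X=[0,1]^\N$, let $\bar x$ and $\bar y$ result from replacing each entry of $x$ and $y$ by the average over its block. Then $\bar x$ exceeds $\bar y$ in every coordinate, so $\bar x\succ\bar y$. It remains to show that $x\sim\bar x$; the same argument gives $y\sim\bar y$.

The sequence $z=x-\bar x$ has entries in $[-1,1]$ and sums to zero on each block. Enumerate a given block as $i_1,\ldots,i_r$ so that all partial sums $s_j=z_{i_1}+\cdots+z_{i_j}$ lie in $[-1,1]$. To do so, continue with a negative entry whenever the current sum is positive, and with a positive entry whenever it is negative. Put $u_{i_j}=(1+s_j)/2$ and $\sigma(i_j)=i_{j-1}$, where $i_0=i_r$. Doing this on every block defines a stream $u\in X$ and a permutation $\sigma$ that respects $A$. Since $s_r=0$, we have $u-u\circ\sigma=z/2$. The midpoint $w=(x+\bar x)/2$ lies in $X$ and satisfies
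\[x-w=w-\bar x=u-u\circ\sigma.\]
Since $u\sim u\circ\sigma$, translation invariance gives $x\sim w\sim\bar x$.
\end{proof}

Relations such as $\succeq_\U$, which compare partial sums along an ultrafilter, go back to \citet{FleurbaeyMichel2003}. The idea of obtaining maximal groups from ultrafilters is due to \citet{Lauwers2009,Lauwers2012}, who uses ultrafilters on the lattice of partitions of $\N$. What Theorem \ref{main} adds is that such a group can have a null set of ties and can dictate almost all comparisons. The closest precedent for (iii) that we know is the work of \citet{BlassDiNassoForti2012} on sizes of countable sets. They also use bijections that preserve initial segments along an ultrafilter, and they compare \emph{all} pairs of sets. This requires quasi-selective ultrafilters, whose existence cannot be proved from the usual axioms of set theory, ZFC. Theorem \ref{main} needs no additional axiom.

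Our second result provides many more groups for which almost all pairs can be ranked strictly. A group is \emph{analytic} if, as a subset of $\N^\N$, it is a continuous image of a Polish space. This covers all Borel groups, and in particular all countable ones.

\begin{theorem}\label{groups}
Let $G$ be an admissible group. Suppose that $X=[0,1]^\N$, or that $X=\{0,1\}^\N$ and one of the following holds:
\begin{enumerate}
\item[(a)] $G$ is analytic.
\item[(b)] $G\subseteq G_\U$ for some free ultrafilter $\U$, which need not contain $L$.
\item[(c)] $G$ contains all permutations that respect $L$.
\end{enumerate}
Then there is a complete and transitive relation on $X$ that satisfies strict Pareto and $G$-equity and under which almost all pairs are strictly comparable.
\end{theorem}

\begin{proof}
By Lemma \ref{basic}, it suffices to show that the graph $E$ of $\equiv_G$ is null. If $X=[0,1]^\N$, then $E$ is contained in the null set $\bigcup_n\{(x,y)\mid y_1=x_n\}$. So let $X=\{0,1\}^\N$.

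(a) The set $E$ and all orbits are analytic, and hence measurable for the completed measures \citep[Theorem 21.10]{Kechris1995}. An orbit of positive measure would fill more than half of some cylinder determined by the first $n$ coordinates. It would then contain two streams that differ only in coordinate $n+1$, contrary to Lemma \ref{basic}. So all orbits are null, and $E$ is null by Fubini's theorem.

(b) Here $E$ is not known in advance to be measurable. We use the fact, familiar from P\'olya's theorem on random walks, that three independent walks return to zero simultaneously only finitely often. Let $Z\subseteq(X\times X)^3$ be the Borel set of triples of pairs $(p_1,p_2,p_3)$ such that
\[D_n(p_1)=D_n(p_2)=D_n(p_3)=0\]
for infinitely many $n$. By \eqref{conc}, the displayed event has probability at most $c^3n^{-3/2}$, so $Z$ is null. For every $p\in E$, the set $\{n\mid D_n(p)=0\}$ belongs to $\U$, so $E^3\subseteq Z$. Suppose $E$ is not null. By Fubini's theorem, we can choose $p_1\in E$ such that the section $Z_{p_1}$ is null, and then $p_2\in E$ such that the section $Z_{p_1,p_2}$ is null. But $E\subseteq Z_{p_1,p_2}$, a contradiction.

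(c) Let $I_1,I_2,\ldots$ be the blocks of $L$ and fix $\pi\in G$. Draw an arrow from $I_j$ to $I_k$ if $\pi(I_j)$ meets $I_k$. Only finitely many arrows leave each block. If infinitely many blocks could be reached from one block, K\"onig's lemma would give an infinite path through distinct blocks $I_{k_1},I_{k_2},\ldots$. Choose $i_r\in I_{k_r}$ with $\pi(i_r)\in I_{k_{r+1}}$, and let $\tau$ exchange $\pi(i_r)$ and $i_{r+1}$ for every $r$. Then $\tau$ respects $L$, and $\tau\circ\pi\in G$ has an infinite cycle, which is impossible.

So for each $m\geq2$, the union $F$ of $I_m$ and the blocks reachable from it is finite. It satisfies $\pi(F)\subseteq F$, and hence $\pi(F)=F$. Let $I_k$ be the last block in $F$, so that $k\geq m$. For every $x$, the sum of $x-x\circ\pi$ over $F$ is zero, and it differs from $D_{n_k}(x,x\circ\pi)$ by at most $n_{k-1}$. Since $m$ was arbitrary, $(x,x\circ\pi)$ is not separated. By Lemma \ref{sep}, $E$ is null.
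\end{proof}

To show that not every admissible group need behave this way, we use the following assumption.
\begin{enumerate}
\item[(B)] In a nonempty Polish space, any family of fewer than continuum many dense open sets has a common point.
\end{enumerate}
Under the continuum hypothesis, (B) is the Baire category theorem. It also follows from Martin's axiom; see \citet{BartoszynskiJudah1995}.

\begin{theorem}\label{ties}
Assume (B). There is a maximal group $G$ that contains all fixed-step permutations and has an orbit of outer measure one in $X=\{0,1\}^\N$. For every relation on this domain that satisfies $G$-equity, the set of indifferent pairs has outer measure one.
\end{theorem}

\begin{proof}
Let $e=(1,0,1,0,\ldots)$. As in the construction of a Bernstein set, we make the orbit of $e$ meet one closed set after another. The difficulty is to keep all cycles finite.

A \emph{$q$-cell} is a block of $q\N$. Given a set $S$ of permutations, $F\subseteq\N$ is \emph{$S$-invariant} if $\sigma(F)=F$ for all $\sigma\in S$. Call a set $\Sigma$ of permutations \emph{good} if, for every finite $S\subseteq\Sigma$ and every even $q$,
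\begin{enumerate}
\item[(1)] each $[m]$ is contained in a finite $S$-invariant union of $q$-cells, and
\item[(2)] infinitely many $q$-cells are $S$-invariant.
\end{enumerate}
The empty set is good, and so is the union of a chain of good sets. A good set $\Sigma$ and the fixed-step permutations together generate an admissible group. Indeed, each member of this group is generated by a finite $S\subseteq\Sigma$ and finitely many fixed-step permutations. The latter respect $q\N$ for a common even $q$, so (1) places every number in a finite invariant set.

\emph{Claim.} If $\Sigma$ is good and has cardinality less than the continuum, and $K\subseteq X$ is closed and has positive measure, then there is a permutation $\pi$ such that $e\circ\pi\in K$ and $\Sigma\cup\{\pi\}$ is good.

We first choose the stream $x$ that will be $e\circ\pi$. For finite $F\subseteq \N$, write $\delta_x(F)=\sum_{i\in F}(x_i-e_i)$. Fix a finite $S\subseteq\Sigma$, an even $q$, and $d\in\{-1,0,1\}$. As $C$ ranges over the $q$-cells, the events $\delta_x(C)=d$ are independent and have the same positive probability. So by (2), the set of $x$ for which
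\begin{equation}\label{cells}
\delta_x(C)=d\text{ for infinitely many $S$-invariant $q$-cells }C
\end{equation}
has measure one. It is a countable intersection of open sets. Replacing $K$ by the support of the measure restricted to $K$, we may assume that every open set of measure one meets $K$ in a dense subset. By (B), there is an $x\in K$ that satisfies \eqref{cells} for all $S$, $q$, and $d$. In particular, $x$ has infinitely many zeros and infinitely many ones.

The set $P$ of permutations $\pi$ with $e\circ\pi=x$ is a nonempty $G_\delta$ subset of $\N^\N$, and hence Polish. For finite $S\subseteq\Sigma$, even $q$, and $m\in\N$, let $V(S,q,m)$ consist of those $\pi\in P$ for which there are a finite union $F\supseteq[m]$ of $q$-cells and a $q$-cell $C$ disjoint from $F$ such that both $F$ and $C$ are $(S\cup\{\pi\})$-invariant. This set is open in $P$.

To see that it is dense, take $\pi_0\in P$ and $r\geq m$. By (1), some finite $S$-invariant union of $q$-cells contains $[r]\cup\pi_0([r])$. By \eqref{cells} with $d=1$ or $d=-1$, we can add finitely many $S$-invariant $q$-cells to it and obtain a set $F$ with $\delta_x(F)=0$. By \eqref{cells} with $d=0$, there is an $S$-invariant $q$-cell $C$ disjoint from $F$ with $\delta_x(C)=0$. On each of the sets $F$, $C$, and $\N\setminus(F\cup C)$, the streams $x$ and $e$ have equally many ones and equally many zeros. So the restriction of $\pi_0$ to $[r]$ extends to some $\pi\in P$ that maps each of the three sets onto itself. This $\pi$ belongs to $V(S,q,m)$.

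By (B), some $\pi$ lies in all the sets $V(S,q,m)$. Then $\Sigma\cup\{\pi\}$ is good, which proves the claim.

There are continuum many closed sets of positive measure. List them so that each has fewer than continuum many predecessors, and apply the claim to them by transfinite recursion, taking unions at limit stages. The resulting good set and the fixed-step permutations generate an admissible group. By Zorn's lemma, it is contained in a maximal group $G$. The orbit $O$ of $e$ under $G$ meets every closed set of positive measure, so it has outer measure one.

Finally, $G$-equity makes all pairs in $O\times O$ indifferent. If a Borel set $W$ contains $O\times O$, then the Borel set of those $x$ whose section $W_x$ has measure one contains $O$, and so has measure one. By Fubini's theorem, $W$ has measure one.
\end{proof}

\section*{Discussion}

The uniform distribution plays no special role in Theorem \ref{main}. Lemma \ref{sep} uses only \eqref{conc}, so the same ultrafilter and the same set of separated pairs work for every distribution of utility levels that is not a point mass. The lemma even allows one of the two streams to be fixed arbitrarily. The proof of part (ii) does not use bounded utilities and applies to $Y^\N$ for every Borel set $Y\subseteq\mathbb{R}$ carrying such a distribution. On $[0,1]^\N$, the proof of part (iii) uses the Pareto criterion only for streams that differ in every coordinate, so weak Pareto is enough there.

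Part (iii) has two features one might hope to remove: translation invariance on $[0,1]^\N$, and a group that is not given explicitly. Since $\succeq_G$ is itself transitive and satisfies strict Pareto and $G$-equity, the next result shows that no choice of group lets us simply drop the first, and that analytic groups cannot replace $G_\U$ on binary streams.

\begin{proposition}
Let $G$ be an admissible group.
\begin{enumerate}
\item[(a)] On $[0,1]^\N$, the set of pairs that are incomparable under $\succeq_G$ is not null.
\item[(b)] On $\{0,1\}^\N$, almost all pairs are incomparable under $\succeq_G$ if $G$ is analytic and contains the finite permutations.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We may restrict attention to streams in $[0,1)^\N$. Split $[0,1)$ into its half-open thirds $T_1,T_2,T_3$. A \emph{shuffle} is a bijection of $[0,1)$ that permutes the thirds by translations. Applying one shuffle to all coordinates of both streams preserves the measure on pairs, and so does applying a shuffle to a single coordinate of the first stream. These maps generate a countable group $\Gamma$. If almost all pairs were comparable, there would be a pair $(x,y)$ such that all its images under $\Gamma$ are comparable and $x$ visits each third infinitely often.

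Let $x^j$ and $y^j$ be the indicators of the periods in which $x$ and $y$, respectively, lie in $T_j$. Given $i\neq j$, shuffle $T_i$ to the top and $T_j$ to the bottom. Since the resulting pair is comparable, we have
\begin{equation}\label{thirds}
\big(x^i\succeq_G y^i\text{ and }y^j\succeq_G x^j\big)\quad\text{or}\quad\big(y^i\succeq_G x^i\text{ and }x^j\succeq_G y^j\big).
\end{equation}
So $x^i\succeq_G y^i$ fails for at most one index, say at most for $i=3$. Use shuffles to move one coordinate of $x$ from $T_3$ to $T_1$ and another from $T_3$ to $T_2$. The new stream $\tilde x$ satisfies $\tilde x^1\succ_G y^1$ and $\tilde x^2\succ_G y^2$ by strict Pareto. But all images of $(\tilde x,y)$ under $\Gamma$ are comparable, so this pair satisfies \eqref{thirds} too, a contradiction.

(b) This is the valid part of the argument of \citet{Zame2007}. The set of pairs such that $x\circ\sigma>y$ for some $\sigma\in G$ is analytic and invariant under finite permutations. By the Hewitt--Savage zero-one law, it has measure zero or one. It is disjoint from its mirror image by Lemma \ref{basic}, so both are null. All other comparable pairs lie in the graph of $\equiv_G$, which is null by the proof of Theorem \ref{groups}.
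\end{proof}

Under (B), Theorems \ref{main} and \ref{ties} give two maximal equity axioms for binary streams, both stronger than indifference to fixed-step permutations. One forces a Paretian planner with transitive preferences to rank almost all pairs strictly, and the other makes this impossible. Since (B) is consistent with ZFC if ZFC is consistent, Theorem \ref{groups} cannot be extended in ZFC to all admissible groups on binary streams. We do not know whether Theorem \ref{ties} can be proved without an assumption such as (B).

\end{document}
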